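# The Smallest Singular Value of the Gauss-Newton Jacobian Can Oscillate $2^{\Theta(n^2)}$ Times Along the Semidefinite Central Path

Claude

*Autonomous unpublished manuscript*

## Abstract

The step size in Kruk's Gauss-Newton algorithm for semidefinite programming depends on the smallest singular value of a Jacobian along the central path. His experiments suggested that this value is a pseudo-convex function of the barrier parameter. We show that this is false and determine how badly it can fail. For programs of order $n$ with real data, the singular value can rise and fall by any prescribed factor $2^{\Omega(n^2)}$ times. The examples have orthonormal constraints, interior points and a unique, strictly complementary solution.

The same central paths cross a hyperplane $2^{\Omega(n^2)}$ times and have total curvature $2^{\Omega(n^2)}$. For linear programs both quantities are $2^{O(n)}$. We give matching upper bounds of $2^{O(n^2)}$ for the crossings, the curvature and the number of strict local minima of the singular value. These are results on the shape and conditioning of the path, not lower bounds on iteration counts.

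# Chapter 1. Semidefinite Central Paths

The Gauss-Newton direction was introduced in [13] and developed in Kruk's thesis [12]. It solves the linearized, unsymmetrized optimality conditions in the least-squares sense. Its convergence proof ([12], Theorem 3.2.13, and [14]) requires a lower bound on the smallest singular value of the Jacobian along the central path. Section 3.2.2 of the thesis differentiates this value with respect to the barrier parameter, asks for the sign pattern of the derivative, and reports tentative numerical evidence of pseudo-convexity. If that property held, the worst point of the path could be found by a one-dimensional local search.

This is one form of an older question: how often can a central path turn? For linear programs with $n$ inequalities, algebraic arguments bound the total curvature by $2^{O(n)}$ [4, 5]. Allamigeon, Benchimol, Gaubert and Joswig [2] attained $2^{\Omega(n)}$ by a tropical construction. To our knowledge theirs is also the best earlier lower bound for semidefinite programs of order $n$. The degree of the semidefinite central curve was studied in [10], but a degree counts complex points and gives no lower bound on what happens inside the cone. For general smooth convex programs, paths can oscillate infinitely often [8].

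Our objective is to settle the order of the exponent in the semidefinite case. It is $n^2$, both for the singular value and for the path itself. The lower bound, for $n\ge150$, is Theorem 3.2.3, and the upper bound is Theorem 4.1.1.

The difficulty is one of space. A construction that spends a diagonal block on each doubling of the number of oscillations stops at $2^{O(n)}$. We need a doubling for a constant fraction of the *entries* of a matrix. The barrier couples these entries, and the errors caused by early doublings overwhelm the later ones. The main step, Lemma 2.2.2, removes those errors exactly, at the cost of a constant factor in the order.

## 1.1 Standard Dual Pair

Let $\mathbb S^n$ be the symmetric matrices of order $n$. Matrices carry the trace inner product and the Frobenius norm. With $\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^m$, the programs are

$$\min\{\langle C,X\rangle\mid \mathcal A(X)=b,\ X\succeq0\},\qquad \max\{\langle b,y\rangle\mid \mathcal A^*(y)+Z=C,\ Z\succeq0\}.$$

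**Assumptions 1.1.1** Our examples will satisfy the following conditions.

- The matrices $A_i$ are orthonormal.
- Both programs are strictly feasible.
- The optimal solution is unique and strictly complementary.

Linear independence of the $A_i$ and strict feasibility already imply that, for each $\mu>0$, there is a unique feasible $v(\mu)=(X(\mu),y(\mu),Z(\mu))$ with $ZX=\mu I$. This *central path* is analytic in $\mu$.

## 1.2 Measures of Oscillation

The Gauss-Newton Jacobian at $v(\mu)$ acts on $d=(d_X,d_y,d_Z)\in\mathbb S^n\times\mathbb R^m\times\mathbb S^n$ by

$$J(\mu)d=\big(\mathcal A^*(d_y)+d_Z,\ \ \mathcal A(d_X),\ \ Zd_X+d_ZX\big).$$

It is injective ([12], Lemma 2.2.2). We write $\sigma(\mu)$ for its smallest singular value.

The feasible Gauss-Newton direction [12, 6] eliminates the linear equations. With $L=\ker\mathcal A$, the corresponding quantity is

$$\hat\sigma(\mu):=\min\big\{\|Zd_X+d_ZX\|\ \big|\ d_X\in L,\ d_Z\in L^\perp,\ \|d_X\|^2+\|d_Z\|^2=1\big\}.$$

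The path *crosses a hyperplane $T$ times* if some affine function of $X(\mu)$ takes nonzero values of alternating signs at $T+1$ increasing parameters. Its *total curvature* is the supremum, over polygons inscribed in $\mu\mapsto X(\mu)$, of the sum of the angles between consecutive edge vectors.

# Chapter 2. Prescribing a Central Path

We construct a curve first and recover the program from it. The aim of this chapter is a scalar function with many sign changes that can appear as an entry of $X(\mu)$.

## 2.1 Signals

For any function $F$ of the barrier parameter, let $\Delta_\mu F:=F(\mu)-F(1)$.

**Lemma 2.1.1** *Let $X(\mu),Z(\mu)$ be positive definite with $Z(\mu)X(\mu)=\mu I$ for all $\mu>0$. Suppose that a subspace $L\subset\mathbb S^n$ contains every $\Delta_\mu X$ and is orthogonal to every $\Delta_\mu Z$. Then these curves form the central path of a strictly feasible pair with orthonormal constraints and $\ker\mathcal A=L$.*

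**Proof:** Take an orthonormal basis $A_1,\dots,A_m$ of $L^\perp$, and set $b=\mathcal A(X(1))$ and $C=Z(1)$. Then $\mathcal A(X(\mu))=b$, and $C-Z(\mu)$ lies in the range of $\mathcal A^*$. □

We call a continuous function $f:(0,\infty)\to\mathbb R$ a *signal of order $k$* if there are positive definite $X^\circ(\mu),Z^\circ(\mu)\in\mathbb S^k$ such that, for all $\mu,\nu>0$,

$$Z^\circ(\mu)X^\circ(\mu)=\mu I,\qquad \langle\Delta_\mu X^\circ,\Delta_\nu Z^\circ\rangle=2\,\Delta_\mu f\,\Delta_\nu f. \tag{2.1}$$

In Chapter 3, one more block will cancel the right-hand side of the second equation. Appending the scalar blocks $1$ to $X^\circ$ and $\mu$ to $Z^\circ$ shows that a signal of order $k$ is also a signal of every larger order.

Signals are produced by a fixed-point equation. The next lemma uses the square-root form of the centrality condition, known from smoothing methods [3, 11], together with Minty's change of variables between monotone and nonexpansive maps [16].

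**Lemma 2.1.2** *Let $Y_0\in\mathbb S^N$. Let $\mathcal M:\mathbb S^N\to\mathbb S^N$ and $\ell:\mathbb S^N\to\mathbb R$ be linear maps with*

$$\|\mathcal M(R)\|^2+\ell(R)^2\le\tfrac12\|R\|^2\quad\text{for all }R. \tag{2.2}$$

*For each $\mu>0$, the system*

$$Y=Y_0+\mathcal M(R),\qquad R=(Y^2+\mu I)^{1/2} \tag{2.3}$$

*has a unique solution, and $f(\mu):=\ell(R(\mu))$ is a signal of order $4N$.*

**Proof:** The function $\phi(t)=\sqrt{t^2+\mu}$ has Lipschitz constant $1$. If $Y$ and $Y'$ have orthonormal eigenvectors $u_i,u'_j$ and eigenvalues $\lambda_i,\lambda'_j$, then

$$\|\phi(Y)-\phi(Y')\|^2=\sum_{i,j}\big(\phi(\lambda_i)-\phi(\lambda'_j)\big)^2\langle u_i,u'_j\rangle^2\le\|Y-Y'\|^2 .$$

Thus $Y\mapsto Y_0+\mathcal M(\phi(Y))$ is a contraction, uniformly in $\mu$. Its fixed point is unique and continuous in $\mu$.

By (2.2), the operator $\mathcal B:=(\mathrm{Id}-\mathcal M^*\mathcal M-\ell^*\ell)^{1/2}$ on $\mathbb S^N$ is well-defined. Put $B:=\mathcal B(R)$ and

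$$X^\circ:=(R+Y)\oplus(R-Y)\oplus\begin{bmatrix}I&B\\B&\mu I+B^2\end{bmatrix},$$

$$Z^\circ:=(R-Y)\oplus(R+Y)\oplus\begin{bmatrix}\mu I+B^2&-B\\-B&I\end{bmatrix}.$$

These matrices are positive definite and $Z^\circ X^\circ=\mu I$. In the third summand, the upper left block of $X^\circ$ and the lower right block of $Z^\circ$ are constant. Therefore

$$\langle\Delta_\mu X^\circ,\Delta_\nu Z^\circ\rangle=2\langle\Delta_\mu R,\Delta_\nu R\rangle-2\langle\Delta_\mu Y,\Delta_\nu Y\rangle-2\langle\Delta_\mu B,\Delta_\nu B\rangle .$$

Since $\Delta_\mu Y=\mathcal M(\Delta_\mu R)$ and $\Delta_\mu B=\mathcal B(\Delta_\mu R)$, this equals $2\,\ell(\Delta_\mu R)\,\ell(\Delta_\nu R)$. □

The map $\mathcal M$ need not be self-adjoint. It can therefore carry information from one block to another with no reaction on the first block.

## 2.2 Exact Products from Square Roots

For $K\in\mathbb R^{a\times b}$, define

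$$\Gamma(K):=(I+KK^t)^{1/2}.$$

We call one evaluation of $\Gamma$ a *gate*, of size $a+b$. A *network* consists of an input matrix and a finite sequence of gates. Each entry of the argument of a gate is a fixed linear combination of entries of the input and of the values of earlier gates. A network may also have an output matrix, whose entries are fixed linear combinations of entries of gate values.

The *size* of a network is the sum of the sizes of its gates. Its *gain* is the largest modulus of a coefficient in these linear combinations. The constant $1$ is the value of the gate $\Gamma(0)$, of size $2$.

For small $K$, one gate gives $KK^t$ up to terms of fourth order. This is not enough, since we shall multiply quantities ranging from $\epsilon$ down to $\epsilon^{2^{r}}$ in the same matrix. But if $K^tK$ is a multiple of the identity, then $\Gamma(K)$ is an affine function of $KK^t$ with scalar coefficients. We therefore complete the input to a multiple of an isometry, as in the Halmos dilation [9]. The next lemma does so with a network of linear size.

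**Lemma 2.2.1** *Let $h$ be a power of two and $0<\delta<1$. There is a network with input $K\in\mathbb R^{h\times h}$, size at most $15h$ and gain at most $\delta$, whose last gate has a value $H\in\mathbb S^h$ satisfying*

$$H^2=(\alpha+\beta\|K\|^2)\,I-\gamma\,KK^t .$$

*Here $\alpha,\beta\in\mathbb R$ and $\gamma\in(0,1]$ do not depend on $K$. One of the gates is $\Gamma(0)$.*

**Proof:** For $h=1$, take $H=\Gamma(0)=1$ and $\alpha=\beta=\gamma=1$.

Let $h=2k$, and let $K_1,K_2\in\mathbb R^{k\times h}$ be the upper and lower halves of $K$. Put

$$G:=KK^t,\qquad G':=K_1K_1^t+K_2K_2^t,$$

so that $\operatorname{trace}G'=\|K\|^2$. Let

$$P_1:=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad P_2:=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad P_3:=P_2P_1 .$$

The matrix $G+P_1GP_1^t$ is twice the block diagonal of $G$, and conjugation by $P_2$ exchanges the two blocks. This gives the familiar Pauli averaging identity

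$$G+\sum_{a=1}^3P_aGP_a^t=2\,(G'\oplus G'). \tag{2.4}$$

The first gate is $W:=\Gamma(\delta[K_1\ K_2])$, of size $5h/2$. Its value satisfies $W^2=I+\delta^2G'$.

Next, use $W$ as the input of the network of order $k$, whose constants we denote by $\alpha',\beta',\gamma'$. Since $\|W\|^2=k+\delta^2\|K\|^2$, its last value $H'$ satisfies

$$H'^2=c\,I-2\eta^2G',$$

where

$$c:=\alpha'+\beta'(k+\delta^2\|K\|^2)-\gamma',\qquad \eta:=\delta\sqrt{\gamma'/2}.$$

The last gate, of size $5h$, is

$$H:=\Gamma\big(\delta\,[\,H'\oplus H'\quad \eta P_1K\quad \eta P_2K\quad \eta P_3K\,]\big).$$

By (2.4),

$$H^2=I+\delta^2\Big(cI-2\eta^2(G'\oplus G')+\eta^2\big(2(G'\oplus G')-G\big)\Big)=(1+\delta^2c)I-\delta^2\eta^2G .$$

This has the required form. The gain is at most $\delta$, and the size is at most $5h/2+15k+5h=15h$. □

**Lemma 2.2.2** *Let $h$ be a power of two and $0<\delta<1$. There is a network of size at most $18h$ and gain at most $\delta$, containing the gate $\Gamma(0)$, that maps every input $U\in\mathbb R^{h\times h}$ to the output*

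$$g(U)\,UU^t,$$

*where $g$ is a smooth, positive, scalar function.*

**Proof:** Apply Lemma 2.2.1 to $U^t$ to obtain

$$H^2=\rho I-\gamma U^tU,\qquad \rho:=\alpha+\beta\|U\|^2 .$$

Every gate value is at least $I$, so $\rho\ge1$. Add a gate of size $3h$ with argument

$$K:=\delta\begin{bmatrix}\sqrt\gamma\,U\\H\end{bmatrix}.$$

Then $K^tK=\delta^2\rho I$, so the only eigenvalues of $KK^t$ are $0$ and $\delta^2\rho$. Consequently

$$\Gamma(K)=I+\frac{KK^t}{1+\sqrt{1+\delta^2\rho}} .$$

Take the leading $h\times h$ block, subtract $I$ using the gate $\Gamma(0)$, and multiply by $\delta$. The result is $g(U)UU^t$ with

$$g(U)=\frac{\delta^3\gamma}{1+\sqrt{1+\delta^2\rho}}.\qquad\square$$

## 2.3 Repeated Doubling

The classical map $u\mapsto u^2-2$ sends $2\cos\theta$ to $2\cos2\theta$. We now perform it $p^2$ times with a single matrix product of order $2p$, by feeding the output of the network back to its input. That one matrix product degenerates to quadratically many independent scalar products is an idea of Strassen [17]. Here the degeneration comes from the rapidly decreasing scales of the successive iterates.

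**Theorem 2.3.1** *Let $p$ be a power of two and $T=2^{p^2}$. There are a signal $f$ of order $144p$ and parameters $\mu_0<\dots<\mu_T$ such that $(-1)^jf(\mu_j)>0$ for all $j$.*

**Proof:** The proof is in three parts.

*The product.* Let $r=p^2$. Consider variables $x_{ij}$ for $1\le i,j\le p$, and set $x_{ij}=0$ for all other indices. We also number the variables $x_1,\dots,x_r$, row by row.

Define a square matrix $U(x)$ of order $2p$, with columns indexed by $-p<l\le p$, by

$$U_{i,l}:=x_{i,i+l},\qquad U_{p+j,l}:=x_{j-l,j}\qquad(1\le i,j\le p).$$

If the cell $(i,j)$ has number $k$, then

$$q_k(x):=(UU^t)_{i,p+j}=x_{ij}^2+\sum_{e\ne0}x_{i,j+e}\,x_{i-e,j}. \tag{2.5}$$

Every nonzero term of the last sum contains a variable whose number exceeds $k$. It is the first factor when $e>0$ and the second when $e<0$.

*The feedback.* Take the network of Lemma 2.2.2 with $h=2p$. Its size $N$ is at most $36p$, and its gain is at most a number $\delta$ to be fixed below. Let $g_0:=g(0)$. For $\epsilon>0$ and $s\in[1,5]$, consider the equations

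$$x_1=\frac{\epsilon(s-3)}{g_0},\qquad x_{k+1}=g(U(x))\,q_k(x)-\frac{2\epsilon^{2^k}}{g_0}\quad(1\le k\le r). \tag{2.6}$$

The variable $x_{r+1}$ is new and does not occur in $U(x)$.

Substitute $x_k=\epsilon^{2^{k-1}}u_k/g_0$. Each term of the sum in (2.5) then carries a power of $\epsilon$ of at least $2^k+1$. Hence (2.6) becomes

$$u_1=s-3,\qquad u_{k+1}=\frac{g(U(x))}{g_0}\big(u_k^2+\epsilon\,\pi_k(u,\epsilon)\big)-2,$$

for certain polynomials $\pi_k$.

This system is smooth in $(u,\epsilon)$. At $\epsilon=0$ it reads $u_{k+1}=u_k^2-2$, and its Jacobian with respect to $u$ is unit triangular. For

$$s_j:=3+2\cos(j\pi/T),\qquad 0\le j\le T,$$

the solution at $\epsilon=0$ has $u_{r+1}=2\cos j\pi=2(-1)^j$. Apply the Implicit Function Theorem at each of these finitely many points. For every sufficiently small $\epsilon>0$, the system (2.6) has, at each $s_j$, a solution with $(-1)^jx_{r+1}>0$.

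*The signal.* Given a solution of (2.6), let $K_1,K_2,\dots$ be the gate arguments on input $U(x)$. Put

$$\hat Y:=\bigoplus_a\begin{bmatrix}0&K_a\\K_a^t&0\end{bmatrix}\in\mathbb S^N,\qquad \hat R:=(\hat Y^2+I)^{1/2}=\bigoplus_a\big(\Gamma(K_a)\oplus\Gamma(K_a^t)\big).$$

All gate values, including the constant $1$, are blocks of $\hat R$. Each $g(U(x))q_k(x)$ is an entry of the output of the network, hence a fixed linear function of $\hat R$. So (2.6) expresses each $x_k$ as a fixed linear function of $(s,\hat R)$, in which $s$ occurs only for $k=1$.

In turn, $\hat Y$ is a fixed linear function of $(x,\hat R)$. Substitution gives

$$\hat Y=sY_0+\mathcal M(\hat R),\qquad x_{r+1}=\ell(\hat R),$$

where $Y_0$ and the linear maps $\mathcal M,\ell$ depend only on $p,\delta,\epsilon$.

If $3\epsilon/g_0\le\delta$ and $\epsilon\le1$, the norms of $\mathcal M$ and $\ell$ are at most $\delta$ times a constant depending only on $p$. We first choose $\delta$ so that this bound implies (2.2). We then choose $\epsilon$ small enough for these two inequalities and for the preceding part.

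With $\mu=s^{-2}$, the matrices $Y=\hat Y/s$ and $R=\hat R/s$ solve (2.3). By uniqueness, the signal of Lemma 2.1.2 takes the value $x_{r+1}/s_j$ at $\mu_j:=s_j^{-2}$. These parameters increase with $j$, and the order of the signal is $4N\le144p$. □

# Chapter 3. Smallest Singular Value

The signal just constructed is extremely small. The Gauss-Newton system, however, is not invariant under general congruence scalings ([12], Section 2.2.6). We use this to turn the zeros of a signal into high peaks of the singular value.

## 3.1 Amplification

Let $f$ be a signal of order $k$, with $X^\circ,Z^\circ$ as in (2.1). Define positive definite matrices of order $k+5$ by

$$X:=\begin{bmatrix}1&0&f\\0&1&0\\f&0&\mu+f^2\end{bmatrix}\oplus I_2\oplus X^\circ,\qquad Z:=\begin{bmatrix}\mu+f^2&0&-f\\0&\mu&0\\-f&0&1\end{bmatrix}\oplus\mu I_2\oplus Z^\circ .$$

Then $ZX=\mu I$. The first block contributes $-2\Delta_\mu f\,\Delta_\nu f$ to $\langle\Delta_\mu X,\Delta_\nu Z\rangle$, so this inner product vanishes by (2.1).

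Write $S_{ab}:=e_ae_b^t+e_be_a^t$ and set

$$L:=\operatorname{span}\big(\{\Delta_\mu X\mid\mu>0\}\cup\{S_{12},\ S_{23}+S_{45}\}\big).$$

This subspace is orthogonal to every $\Delta_\nu Z$, because $Z_{12}=Z_{23}=Z_{45}=0$.

For $\omega\ge1$, let $D:=\operatorname{Diag}(\omega^2,\omega,1,\dots,1)$. Lemma 2.1.1 applies to the curves $DXD$ and $D^{-1}ZD^{-1}$ with the subspace $DLD$. Call the resulting pair $(P_\omega)$. Since $(DLD)^\perp=D^{-1}L^\perp D^{-1}$, its value of $\hat\sigma$ is

$$\hat\sigma_\omega(\mu)=\min_{0\ne(d_X,d_Z)\in L\times L^\perp}\frac{\|D^{-1}ED\|}{\|(Dd_XD,\ D^{-1}d_ZD^{-1})\|},\qquad E:=Zd_X+d_ZX. \tag{3.1}$$

**Lemma 3.1.1** *Fix $\mu>0$ and let $\omega\to\infty$.*

1. *If $f(\mu)\ne0$, then $\hat\sigma_\omega(\mu)=O(\omega^{-3})$.*
2. *If $f(\mu)=0$, then $\hat\sigma_\omega(\mu)=\Omega(\omega^{-2})$.*

**Proof:** For part 1, take

$$d_X:=-fS_{12}-(\mu+f^2)(S_{23}+S_{45})\in L,\qquad d_Z:=\mu(S_{23}-S_{45})\in L^\perp .$$

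We have $d_Xe_1=-fe_2$ and $Xe_1=e_1+fe_3$, so

$$Ee_1=-\mu fe_2+\mu fe_2=0 .$$

We also have $d_Xe_2=-Xe_3$ and $Xe_2=e_2$, so

$$Ee_2=-\mu e_3+\mu e_3=0 .$$

Thus $ED=E$, and the numerator in (3.1) is at most $\|E\|$, which does not depend on $\omega$. The $(1,2)$ entry of $Dd_XD$ shows that the denominator is at least $\omega^3|f|$.

For part 2, we first claim that the lower triangle of $E$, diagonal included, determines $(d_X,d_Z)\in L\times L^\perp$. Write

$$E=ZV,\qquad V:=d_X+\mu^{-1}Xd_ZX\in\mathbb S^{k+5}.$$

If the lower triangle vanishes, $E$ is nilpotent. It is also similar to the symmetric matrix $Z^{1/2}VZ^{1/2}$, so $V=0$. Then

$$0=\langle V,d_Z\rangle=\mu^{-1}\|X^{1/2}d_ZX^{1/2}\|^2,$$

which gives $d_Z=0$ and $d_X=0$. This proves the claim.

Now normalize $\|D^{-1}ED\|=1$. The entry $E_{ab}$ is multiplied by $D_{bb}/D_{aa}$, which is at least $1$ for $a\ge b$. By the claim, $d_X$ and $d_Z$ are bounded independently of $\omega$.

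Since $f=0$ and $d_Z\perp S_{12}$,

$$E_{21}=\mu(d_X)_{12}+(d_Z)_{12}=\mu(d_X)_{12}.$$

This entry is multiplied by $\omega$, so $|(d_X)_{12}|\le1/(\mu\omega)$.

In $Dd_XD$, the $(1,1)$ entry is zero by the definition of $L$. The $(1,2)$ and $(2,1)$ entries have weight $\omega^3$ and are therefore $O(\omega^2)$. Every other entry has weight at most $\omega^2$. Finally, $D^{-1}d_ZD^{-1}$ is bounded. The denominator in (3.1) is thus $O(\omega^2)$. □

## 3.2 Lower Bound

It remains to pass to the full Jacobian and to enforce uniqueness and strict complementarity. For the latter we use a theorem of Alizadeh, Haeberly and Overton [1] (see also [7]): outside a set of data $(\mathcal A,b,C)$ of measure zero, every strictly feasible pair has a unique optimal solution, and that solution is strictly complementary.

**Lemma 3.2.1** *Suppose that a signal of order $k$ takes nonzero values of alternating signs at $T+1$ increasing parameters, where $T\ge1$. For every $\Lambda>1$, there are a pair of order $k+5$ satisfying Assumptions 1.1.1 and parameters*

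$$\mu_0<\nu_1<\mu_1<\dots<\nu_T<\mu_T$$

*with the following properties.*

1. *$\min_j\sigma(\nu_j)>\Lambda\max_j\sigma(\mu_j)$, and the same inequality holds for $\hat\sigma$.*
2. *The entries $X_{13}(\mu_j)$ are nonzero and alternate in sign.*
3. *If $T\ge2$, the turning angles of the polygon $X(\mu_0),\dots,X(\mu_T)$ sum to more than $T$.*

**Proof:** Let $\mu_j$ be the given parameters. By continuity, the signal $f$ has a zero $\nu_j$ between $\mu_{j-1}$ and $\mu_j$. We make three choices in turn.

First we choose $\omega$. By Lemma 3.1.1, for large $\omega$,

$$\min_j\hat\sigma_\omega(\nu_j)>2\Lambda\max_j\hat\sigma_\omega(\mu_j). \tag{3.2}$$

The $(1,3)$ entry of $DXD$ is $\omega^2f$, which gives property 2. Moreover,

$$\omega^{-2}D\big(X(\mu_j)-X(\mu_{j-1})\big)D\ \longrightarrow\ \big(f(\mu_j)-f(\mu_{j-1})\big)S_{13}.$$

These limits point in alternating directions. The $T-1$ turning angles therefore tend to $\pi$, which gives property 3 for large $\omega$. Fix such an $\omega$.

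Next we multiply $b$ and $C$ in $(P_\omega)$ by $\tau>0$. The central point at $\tau^2\mu$ is then $\tau$ times the old point at $\mu$. This preserves (3.2) and properties 2 and 3 at the rescaled parameters. Writing $X,Z$ for the central matrices of $(P_\omega)$, the new Jacobian is

$$d\mapsto\big(\mathcal A^*(d_y)+d_Z,\ \ \mathcal A(d_X),\ \ \tau(Zd_X+d_ZX)\big).$$

Let $\tilde\sigma$ be the minimum of $\|Zd_X+d_ZX\|$ over unit vectors $d$ that annihilate the first two components. Clearly $\sigma(\tau^2\mu)\le\tau\tilde\sigma$. As $\tau\to0$, every limit point of unit vectors attaining $\sigma(\tau^2\mu)$ therefore annihilates these components. Hence $\sigma(\tau^2\mu)/\tau\to\tilde\sigma$.

The vectors defining $\tilde\sigma$ satisfy $\|d_y\|=\|d_Z\|$, because the constraints are orthonormal. Thus

$$\hat\sigma_\omega(\mu)/\sqrt2\le\tilde\sigma\le\hat\sigma_\omega(\mu).$$

By (3.2), property 1 holds for small $\tau$. Fix such a $\tau$.

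Finally we perturb the data. The system defining a central point, with complementarity written as $Z=\mu X^{-1}$, has a non-singular Jacobian. So each central point persists under small perturbations and varies continuously. The three properties are strict inequalities at finitely many such points, and they hold on a neighborhood of the data.

By the theorem quoted above, arbitrarily close data have a unique, strictly complementary solution. We restore orthonormality by the Gram-Schmidt process, applying the same operations to $b$. This is again a small change, and it does not alter the feasible matrices $X$ and $Z$. □

Pseudo-convexity already fails in small order.

**Example 3.2.2** With $X^\circ=Z^\circ=\sqrt\mu\,I_2$, the function $f(\mu)=\sqrt\mu-1$ is a signal of order $2$ that changes sign. For any $\Lambda>1$, Lemma 3.2.1 gives a pair of order $7$ and parameters $\mu_0<\nu_1<\mu_1$ with

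$$\sigma(\nu_1)>\Lambda\max\{\sigma(\mu_0),\sigma(\mu_1)\}.$$

So $\sigma$ need not be quasi-convex, even up to a constant factor.

We can now state the main result.

**Theorem 3.2.3** *Let $n\ge150$. There is an integer $T\ge2^{n^2/90000}$ such that, for every $\Lambda>1$, some pair of order $n$ satisfying Assumptions 1.1.1 has all of the following properties.*

1. *There are parameters $\mu_0<\nu_1<\mu_1<\dots<\nu_T<\mu_T$ with*
$$\min_j\sigma(\nu_j)>\Lambda\max_j\sigma(\mu_j),\qquad \min_j\hat\sigma(\nu_j)>\Lambda\max_j\hat\sigma(\mu_j).$$
2. *The function $\sigma$ has at least $T-1$ strict local minima.*
3. *The central path crosses the hyperplane $X_{13}=0$ at least $T$ times.*
4. *The total curvature of the central path exceeds $T$.*

**Proof:** Let $p$ be the largest power of two with $150p\le n$, and let $T=2^{p^2}$. Then $p>n/300$ and $144p\le n-5$. Regard the signal of Theorem 2.3.1 as a signal of order $n-5$ and apply Lemma 3.2.1. This gives statements 1, 3 and 4.

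On each interval $[\nu_j,\nu_{j+1}]$, the function $\sigma^2$ attains its minimum $\lambda$, and $\lambda$ is smaller than its values at both ends. The analytic function $\det(J(\mu)^*J(\mu)-\lambda I)$ is nonzero at $\nu_j$, so its zeros are isolated. The minimizers are among these zeros and are therefore strict. □

# Chapter 4. Limits on Oscillation

We now show that the exponent $n^2$ cannot be raised, and that linear programs behave differently.

## 4.1 Upper Bound

The argument follows the pattern used for linear programs in [4, 5]. It relies on Milnor's theorem [15]: a subset of $\mathbb R^q$ defined by polynomial equations of degree at most $e$ has at most $e(2e-1)^{q-1}$ connected components.

**Theorem 4.1.1** *Consider a strictly feasible pair of order $n$ with linearly independent constraints. The function $\sigma$ has at most $2^{40n^2}$ strict local minima. The central path crosses any hyperplane at most $2^{40n^2}$ times, and its total curvature is at most $\pi\,2^{40n^2}$.*

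**Proof:** Introduce scalars $\mu,a,a'$, a matrix $G\in\mathbb R^{n\times n}$, and vectors $v=(X,y,Z)$ and $\dot v=(\dot X,\dot y,\dot Z)$. Impose the linear feasibility equations together with

$$\mu=a^2,\qquad aa'=1,\qquad X=GG^t,\qquad ZX=\mu I,\qquad J\dot v=(0,0,I), \tag{4.1}$$

where $J$ is the Jacobian at $v$. These equations can be satisfied exactly when $\mu>0$, $v=v(\mu)$ and $\dot v=v'(\mu)$.

Each system below has at most $14n^2$ variables and degree at most $4$. It therefore has at most $7^{14n^2}\le2^{40n^2}$ components.

*Crossings.* Add to (4.1) the equation of the hyperplane. If the path crosses it $T$ times, the projection of the solution set to the $\mu$-axis has at least $T$ components. Hence $T\le2^{40n^2}$.

*Curvature.* Let $Q$ be uniformly distributed on the unit sphere of $\mathbb S^n$. The angle between two nonzero vectors is $\pi$ times the probability that their inner products with $Q$ have opposite signs. The sum of the turning angles of an inscribed polygon is therefore $\pi$ times the expected number of sign changes of $\langle Q,\cdot\rangle$ along its edge vectors.

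By the Mean Value Theorem, $\langle Q,X'(\mu)\rangle$ changes sign at least as often. Adding $\langle Q,\dot X\rangle=0$ to (4.1) bounds this number by $2^{40n^2}$.

*Local minima.* Write $\dot Jd:=(0,0,\dot Zd_X+d_Z\dot X)$. Add to (4.1) variables $d,\lambda$ and the equations

$$\|d\|^2=1,\qquad J^*Jd=\lambda d,\qquad\langle Jd,\dot Jd\rangle=0. \tag{4.2}$$

Any two points of a component are joined by a piecewise smooth path in that component. Along such a path $\lambda=\|Jd\|^2$, and its derivative is

$$2\mu'\langle Jd,\dot Jd\rangle+2\lambda\langle d,d'\rangle=0 .$$

So $\lambda$ is constant on each component.

Let $\mu^*$ be a strict local minimizer of $\sigma$, and let $d$ be a unit vector attaining $\sigma(\mu^*)$. Then $\mu\mapsto\|J(\mu)d\|^2$ also has a local minimum at $\mu^*$. This gives a solution of (4.1) and (4.2) with $\lambda=\sigma(\mu^*)^2$.

Its component projects to an interval containing $\mu^*$ on which $\sigma^2\le\lambda$. By strictness, that interval is $\{\mu^*\}$. Distinct strict local minimizers thus belong to distinct components. □

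## 4.2 The Linear Case

Suppose that $C$ and all $A_i$ are diagonal. Then the central path is diagonal, and (4.1) needs only $O(n)$ variables. The bounds on crossings and curvature become $2^{O(n)}$.

For the feasible direction, the unbounded factor $\Lambda$ is also impossible. In this case Kruk's observation is correct up to a factor $2n$.

**Lemma 4.2.1** *For a strictly feasible pair with diagonal data and linearly independent constraints, $\hat\sigma(\nu)\le2n\,\hat\sigma(\mu)$ whenever $0<\nu\le\mu$.*

**Proof:** Orthogonality of $X(\mu)-X(\nu)$ and $Z(\mu)-Z(\nu)$ gives

$$\langle X(\mu),Z(\nu)\rangle+\langle X(\nu),Z(\mu)\rangle=n(\mu+\nu)\le2n\mu .$$

All terms are positive and $X_{ii}(\mu)Z_{ii}(\mu)=\mu$. Hence $X_{ii}(\nu)\le2nX_{ii}(\mu)$ and $Z_{ii}(\nu)\le2nZ_{ii}(\mu)$.

Every $d_Z\in L^\perp$ is diagonal. For $d_X\in L$ we therefore have $\langle Zd_X,d_ZX\rangle=\mu\langle d_X,d_Z\rangle=0$, and

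$$\|Zd_X+d_ZX\|^2=\|Zd_X\|^2+\|d_ZX\|^2 .$$

The same identity holds at $\nu$, where each term is at most $(2n)^2$ times its value at $\mu$. □

# Chapter 5. Future Directions

Over strictly feasible pairs of order $n$ with independent constraints, three quantities have worst case $2^{\Theta(n^2)}$: the number of strict local minima of $\sigma$, the number of hyperplane crossings and the total curvature. Uniqueness and strict complementarity make the Jacobian full rank at the optimum, but they do not reduce any of the three. We have made no attempt to bring the constants in the exponents close together.

Our examples use data of enormously different magnitudes. The number of crossings is invariant under congruence scaling, while the peaks of $\sigma$ and the large curvature are produced by a deliberately bad scaling. The oscillations also occur while $\mu$ changes by a factor of only $25$, so they are no obstacle to a scale-invariant path-following method.

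Two questions follow. The first is whether $2^{\Omega(n^2)}$ oscillations can be large in the local norm of the barrier, where they could force iterations. The second is how many oscillations of $\sigma$ survive the best fixed pre-conditioner.
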